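# Finding Latent Causes with Constant Average Conditioning: the Optimal Cost under Bounded Markov Blankets

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based structure learners are compared by their number $t$ of conditional-independence tests and by the total size $wt$ of their conditioning sets. We study both for causal networks with latent causes and no selection bias. We assume an exact independence oracle and $n$ observed variables whose Markov blankets have size at most a known constant $b$. The MBCS* algorithm has $t=O(n^2)$, but for large enough $b$ we show that its $wt$ can be cubic. We give an always-correct randomized algorithm that learns the partial ancestral graph in expected polynomial time with expected $t+wt=O(n^2)$. This order is optimal for $t+wt$, and it makes the average conditioning set constant in size. We also prove two lower bounds on $wt$ alone, for large enough $b$. Randomized algorithms need $\Omega(n^{3/2})$ to learn the graph. Deterministic algorithms need $n^{2-O(1/b)}$ even to find a single blanket, a task that randomization solves with expected weight $O(n^{3/2})$.

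**Keywords:** Ancestral Graphs, Markov Blankets, Query Complexity.

## 1 Introduction: Cost Measures & Related Work

When some common causes are unobserved, conditional independences identify a causal structure only up to a partial ancestral graph, or PAG (Spirtes et al., 2001). Learning a PAG takes many tests, and these are not equally expensive, since a test must read every variable on which it conditions.

Pellet and Elisseeff (2008a) therefore report two numbers for their MBCS* algorithm: the number of tests $t$, and the *weight* $wt$, which is the sum of the conditioning-set sizes. With bounded Markov blankets, $t$ is quadratic. The weight is only measured experimentally, and the average size $wt/t$ lies between 5 and 7 on all of their benchmarks. We ask whether any algorithm can *guarantee* quadratically many tests of constant average size. We call $t+wt$ the *cost*. Up to a factor of two, it counts the variables read by all tests together.

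The number of tests cannot be lowered. An always-correct algorithm needs $\binom n2$ tests to tell the empty graph from all graphs with one edge (Mokhtarian et al., 2021). For the weight, the best guarantee we know of for a general constant blanket size $b$ is cubic. Grow-Shrink (Margaritis and Thrun, 1999), which MBCS* uses, and total conditioning (Pellet and Elisseeff, 2008b) make quadratically many tests of up to linear size. L-MARVEL (Akbari et al., 2021) improves the later stages, but starts by calling such a routine. Bromberg et al. (2009) shorten the conditioning sets heuristically. FCI+ (Claassen et al., 2013) needs only a degree bound $k$, but its guarantee is $O(n^{2(k+2)})$ tests.

Keeping *every* test small does not help. Trying all sets of size at most $b$ takes order $n^{b+2}$ tests, and Korhonen et al. (2024) show that $n^{\Omega(b)}$ tests are necessary if all sizes are bounded by a constant. Their examples are chordal graphs, hence also DAG models. An algorithm of quadratic cost must therefore use large tests, but rarely.

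We present such an algorithm, PEEL, and so show that the optimal expected cost is $\Theta(n^2)$. We borrow several ideas: growing an ancestral set (Shiragur et al., 2024; Franquesa Monés et al., 2026), recursing along separators (Xie and Geng, 2008; Li et al., 2026), sampling before a local search (Aldous, 1983), and halving a hypothesis class (Littlestone, 1988).

Section 2 fixes the setting, and Section 3 gives the lower bounds. Section 4 describes PEEL, Section 5 evaluates its cost, and Section 6 concludes. All proofs are in the supplemental material after the references.

**Notation.** Sets of nodes are bold, and $\mathbf S+X$ and $\mathbf S-X$ add and remove one node. We write $(X\perp Y\mid\mathbf S)$ for conditional independence. The ancestors $\mathbf{An}(X)$ and descendants $\mathbf{De}(X)$ include $X$. A set is *ancestral* if it contains its ancestors. The empty set counts as a clique. Implicit constants may depend on $b$.

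## 2 Marginal MAGs & Their Moral Graphs

The ground truth is a maximal ancestral graph (MAG) on a set $\mathbf V$ of $n$ nodes, with directed and bidirected edges only. A test asks whether two nodes are $m$-separated by a set, and is answered correctly.

**Definition 2.1 (Moral graph)** *For $\mathbf U\subseteq\mathbf V$, the graph $\mathcal H(\mathbf U)$ joins $X,Y\in\mathbf U$ when $(X\not\perp Y\mid\mathbf U-X-Y)$. The neighbors of $X$ form its Markov blanket $\mathbf{Mb}_{\mathbf U}(X)$. The set $\mathbf U$ is* sparse *if $\mathcal H(\mathbf U)$ has maximum degree at most $b$.*

We assume throughout that $\mathbf V$ is sparse for a known constant $b\ge1$. Subsets of $\mathbf V$ need not be sparse. We use three published facts.

- $m$-separation is a compositional graphoid: it satisfies symmetry, decomposition, weak union, contraction, intersection and composition (Sadeghi and Lauritzen, 2014).
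- Its restriction to any $\mathbf U\subseteq\mathbf V$ is $m$-separation in a MAG on $\mathbf U$, again without undirected edges (Richardson and Spirtes, 2002, Section 4). When we work in $\mathbf U$, ancestry refers to that MAG.
- Disjoint sets satisfy $(\mathbf P\perp\mathbf Q\mid\mathbf S)$ exactly when $\mathbf S$ separates $\mathbf P$ from $\mathbf Q$ in the augmented graph of the subgraph induced by $\mathbf{An}(\mathbf P\cup\mathbf Q\cup\mathbf S)$. The augmented graph joins the ends of every path whose inner nodes are all colliders (Richardson and Spirtes, 2002, Theorem 3.18).

By the third fact, the augmented graph of an ancestral set $\mathbf A$ is $\mathcal H(\mathbf A)$. Hence

$$(\mathbf P\perp\mathbf Q\mid\mathbf S)\iff \mathbf S\text{ separates }\mathbf P\text{ from }\mathbf Q\text{ in }\mathcal H(\mathbf{An}(\mathbf P\cup\mathbf Q\cup\mathbf S)),\tag{1}$$

$$\mathcal H(\mathbf A)\subseteq\mathcal H(\mathbf A')\quad\text{for ancestral sets }\mathbf A\subseteq\mathbf A'.\tag{2}$$

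In particular, separation in the moral graph of any ancestral set implies independence. The following consequences are standard.

**Property 2.2** *Let $X\in\mathbf U\subseteq\mathbf V$ and $\mathbf N\subseteq\mathbf U-X$.*

*(a) $\mathbf N\supseteq\mathbf{Mb}_{\mathbf U}(X)$ if and only if $(X\perp Y\mid\mathbf N)$ for all $Y\in\mathbf U\setminus(\mathbf N+X)$.*

*(b) In that case, $\mathbf{Mb}_{\mathbf N+X}(X)=\mathbf{Mb}_{\mathbf U}(X)$.*

*(c) For $Z\notin\mathbf U$, we have $X\in\mathbf{Mb}_{\mathbf U+Z}(Z)$ if and only if $(X\not\perp Z\mid\mathbf{Mb}_{\mathbf U}(X))$.*

## 3 Two Lower Bounds & the Weight of MBCS*

MBCS* learns the blankets one at a time, so a natural plan is to give it a cheaper blanket routine. Total conditioning has weight $\Theta(n^2)$ per blanket. For large $b$, no deterministic routine has a much better worst case, even if marginal tests are free.

**Theorem 3.1** *Let $b\ge5$ and $k=\lfloor(b-2)/3\rfloor$. Every deterministic algorithm that finds the blanket of a given node, on all DAGs with blankets of size at most $b$, has worst-case weight $\Omega(n^{2-1/k})$. The same bound holds for finding the PAG.*

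The adversary builds a layered graph from its far end, and gives up at most two layers for each large test.

Our second construction hides a matching between an expander and a set of sinks. A test of size $s$ can examine only $O(s^2)$ of the possible matching edges.

**Theorem 3.2** *There is an absolute constant $b_0$ such that the following holds for $b\ge b_0$. Every randomized algorithm that finds the PAG with probability at least $2/3$, on all DAGs with blankets of size at most $b$, has worst-case expected weight $\Omega(n^{3/2})$.*

The same graphs show that shuffling the variables does not make MBCS* light.

**Property 3.3** *For $b\ge b_0$, there are DAGs with blankets of size at most $b$ on which MBCS\* has expected weight $\Omega(n^3)$ when each grow phase scans the nodes in uniformly random order.*

## 4 Learning at Quadratic Cost with the PEEL Algorithm

PEEL computes $\mathcal H(\mathbf U)$ for a sparse set $\mathbf U$ of $m$ nodes in three steps. First, it finds a few blankets, at expected cost $O(m^{3/2})$ each. Second, it uses them to remove a set of nodes while keeping the rest sparse. On average, each blanket removes $\Omega(\sqrt m)$ nodes. Third, it solves the rest recursively and reinserts the removed nodes, using only recursive calls and small tests.

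### 4.1 Step 1: Learning One Blanket

Suppose that $\mathbf B\subseteq\mathbf{Mb}_{\mathbf U}(X)$ is known and that $(X\not\perp Y_0\mid\mathbf B)$. Given an order $Y_1,\dots,Y_r$ of $\mathbf U\setminus(\mathbf B+X+Y_0)$, put $\mathbf S_j=\mathbf B\cup\{Y_0,\dots,Y_j\}$. For $i\le j$, define

$$\mathrm{dep}(i,j):\iff(X\not\perp Y_i\mid\mathbf S_j-Y_i).$$

Call $j$ *live* if $\mathrm{dep}(j,j)$ holds, so that $0$ is live. Write $i\Rightarrow j$ if $i<j$, $\mathrm{dep}(i,j-1)$ holds, and $\mathrm{dep}(i,j)$ fails.

**Algorithm 1** BLANKET$(X,\mathbf U)$

1. Set $\mathbf B\leftarrow\emptyset$.
2. Search for $Y_0\in\mathbf U\setminus(\mathbf B+X)$ with $(X\not\perp Y_0\mid\mathbf B)$. If there is none, return $\mathbf B$.
3. Draw the order $Y_1,\dots,Y_r$ uniformly at random.
4. Independently for each $j\ge1$, test with probability $m^{-1/2}$ whether $j$ is live. Let $i$ be the largest live index found, or $0$ if there is none.
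5. While $\mathrm{dep}(i,r)$ fails, *jump* as follows. Test $\mathrm{dep}(i,\min(r,i+2^a))$ for $a=0,1,\dots$ until it fails. Bisect the last interval to find $j$ with $i\Rightarrow j$, and set $i\leftarrow j$.
6. Add $Y_i$ to $\mathbf B$ and go to line 2.

**Theorem 4.1** *If $\mathbf U$ is sparse, BLANKET always returns $\mathbf{Mb}_{\mathbf U}(X)$, at expected cost $O(m^{3/2})$. In expectation, $O(\sqrt m\log m)$ of its tests have size greater than $b$.*

For $b\ge11$, Theorems 3.1 and 4.1 separate deterministic from randomized algorithms by a polynomial factor.

Every jump lands on a live index, and line 4 leaves about $\sqrt m$ of these. This gives the cost bound up to a logarithmic factor. A percolation argument removes that factor.

### 4.2 Step 2: Removing a Cell

Removing the descendants of a node preserves sparsity, but descendant sets are not identifiable. We use a larger family of sets that tests can recognize.

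**Definition 4.2 (Cell)** *Let $\mathbf M\subseteq\mathbf{Mb}_{\mathbf U}(X)$ be a clique of $\mathcal H(\mathbf U)$. The corresponding* cell *at $X$ is*

$$\mathbf D(X,\mathbf M)=\{X\}\cup\{Y\in\mathbf U\setminus(\mathbf M+X):(X\not\perp Y\mid\mathbf M)\}.$$

*It is* admissible *if it has at most $m/2$ nodes. The union of the admissible cells at $X$ is $\hat{\mathbf D}(X)$.*

**Lemma 4.3** *(a) For every $X$, the set $\mathbf{De}(X)$ is a cell at $X$.*

*(b) Let $\mathbf A=\mathbf U\setminus\mathbf D(X,\mathbf M)$ for any cell. Then $\mathcal H(\mathbf A)\subseteq\mathcal H(\mathbf U)$, and every $Z\in\mathbf{An}(\mathbf A)\setminus\mathbf A$ satisfies $(Z\perp\mathbf A\setminus\mathbf M\mid\mathbf M)$.*

To *inspect* $X$, we run BLANKET, test which pairs in the blanket are adjacent in $\mathcal H(\mathbf U)$, and compute the at most $2^b$ cells at $X$. The expected cost is $O(m^{3/2})$. All $\binom n2$ marginal tests are made once, before the recursion starts.

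**Algorithm 2** FINDCELL$(\mathbf U)$, with $\ell=\lceil\sqrt m\rceil$

1. If some $\mathbf D(X,\emptyset)$ is admissible, return it.
2. Begin a new, independent round: draw $X\in\mathbf U$ uniformly and inspect it.
3. With probability $1/\ell$, run the following search. Repeatedly inspect a new member of $\mathbf{Mb}_{\mathbf U}(Z)$, where $Z$ has been inspected in this round and $X\in\hat{\mathbf D}(Z)$. Stop when no such member remains or the round has inspected $\ell$ nodes.
4. Return a largest admissible cell seen in this round. If there is none, go to line 2.

**Lemma 4.4** *Let $\mathbf U$ be sparse with $m>6b^2$, and let $g$ be the size of the returned cell. FINDCELL has expected cost $O(m\,\mathbb E g)$. In expectation, it makes $O(\log m\cdot\mathbb E g)$ tests of size greater than $b$.*

If a typical node has a large admissible cell, line 2 finds one. Otherwise a typical node lies in few admissible cells. The search in line 3 is then short, and with constant probability it reaches an ancestor with linearly many descendants.

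### 4.3 Step 3: Reinserting the Cell

For $\mathbf A\subsetneq\mathbf U$ and $Z\in\mathbf U\setminus\mathbf A$, put $\mathbf P(Z)=\mathbf{Mb}_{\mathbf A+Z}(Z)$. If $\mathbf A$ is sparse and $\mathcal H(\mathbf A)$ is known, Property 2.2(c) gives these sets through tests of size at most $b$.

**Lemma 4.5** *Let $\mathbf U$ be sparse, and suppose that either*

*(i) $\mathbf A=\mathbf U\setminus\mathbf D(X,\mathbf M)$ for a cell, or*

*(ii) $\mathbf A\subsetneq\mathbf U$ is ancestral and $\mathbf M$ is a smallest set among the $\mathbf P(Z)$.*

*Let $\mathbf W=\{Z\in\mathbf U\setminus\mathbf A:\mathbf P(Z)\subseteq\mathbf M\}$. Then $\mathbf W\ne\emptyset$, $|\mathbf M|\le b$, the set $\mathbf A\cup\mathbf W$ is ancestral, and $\mathbf W\cup\mathbf M$ is sparse.*

*Moreover, $\mathcal H(\mathbf A\cup\mathbf W)$ can be computed from $\mathcal H(\mathbf A)$ and $\mathcal H(\mathbf W\cup\mathbf M)$ with at most $b^2$ tests of size at most $2b$. The nodes of $\mathbf A\setminus\mathbf M$ keep their blankets.*

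**Algorithm 3** PEEL$(\mathbf U)$

1. If $m\le6b^2$, compute $\mathcal H(\mathbf U)$ from its definition and return it.
2. Let $\mathbf D(X,\mathbf M)$ be the output of FINDCELL$(\mathbf U)$, and set $\mathbf A\leftarrow\mathbf U\setminus\mathbf D(X,\mathbf M)$.
3. Obtain $\mathcal H(\mathbf A)$ from PEEL$(\mathbf A)$, and compute all sets $\mathbf P(Z)$.
4. Form $\mathbf W$, call PEEL$(\mathbf W\cup\mathbf M)$, and compute $\mathcal H(\mathbf A\cup\mathbf W)$ by Lemma 4.5.
5. Set $\mathbf A\leftarrow\mathbf A\cup\mathbf W$. If $\mathbf A=\mathbf U$, return $\mathcal H(\mathbf A)$.
6. Update the sets $\mathbf P(Z)$, making new tests only for the nodes of $\mathbf W\cup\mathbf M$. Let $\mathbf M$ be a smallest $\mathbf P(Z)$ and go to line 4.

Once $\mathcal H(\mathbf V)$ is known, we remove its spurious links by searching inside blankets, as MBCS* does, and then orient the remaining edges.

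## 5 Cost Evaluation

**Theorem 5.1** *Assume an exact oracle for a MAG without undirected edges whose blankets have size at most a known constant $b$. PEEL, followed by link removal and orientation, always returns the maximally oriented PAG. It runs in expected polynomial time, and*

$$\mathbb E[t+wt]=O(n^2),\qquad \mathbb E[wt/t]=O(1).$$

*In expectation, only $O(n\log^2n)$ of its tests condition on more than $6b^2$ variables.*

The $\binom n2$ lower bound on $t$ shows that this cost is optimal up to a factor depending on $b$. The next result shows that the exponent in Theorem 3.1 has the correct form $2-\Theta(1/b)$ for a single blanket.

**Theorem 5.2** *Under the same assumptions, deterministic algorithms with unrestricted running time can find one blanket at cost $O(n^{2-1/(b+1)}\log n)$, and the PAG at cost $O(n^2\log n)$.*

Table 1: Worst-case bounds for a sufficiently large constant $b$, with $k=\lfloor(b-2)/3\rfloor$. Randomized bounds hold in expectation.

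| Algorithm | One blanket | PAG |
|---|---|---|
| Total conditioning | cost $\Theta(n^2)$ | cost $\Theta(n^3)$ |
| MBCS*, random scan order | – | $wt=\Omega(n^3)$ |
| Any deterministic algorithm | $wt=\Omega(n^{2-1/k})$ | $wt=\Omega(n^{2-1/k})$, cost $\Omega(n^2)$ |
| Theorem 5.2 | cost $O(n^{2-1/(b+1)}\log n)$ | cost $O(n^2\log n)$ |
| Any always-correct randomized algorithm | – | $wt=\Omega(n^{3/2})$, cost $\Omega(n^2)$ |
| BLANKET and PEEL | cost $O(n^{3/2})$ | cost $O(n^2)$ |

## 6 Conclusion

With bounded Markov blankets and an exact oracle, the quadratic bound of MBCS* can be extended from the number of tests to the total number of variables that they read. This saves a factor of order $n$, and the resulting order is optimal.

The analysis says nothing about finite samples, its constants are exponential in $b$, and some tests remain large. Two gaps are open. The deterministic cost of learning the PAG lies between $n^2$ and $n^2\log n$. If marginal tests are free, the optimal randomized weight lies between $n^{3/2}$ and $n^2$.

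## References

S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In *NeurIPS*, 2021.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11, 1983.

F. Bromberg, D. Margaritis, and V. Honavar. Efficient Markov network structure discovery using independence tests. *JAIR*, 35, 2009.

T. Claassen, J. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *UAI*, 2013.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. In *AISTATS*, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

T. Korhonen, F. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *AISTATS*, 2024.

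Z. Li, F. Xie, S. Nie, X. Guo, R. Wang, and H. Zhang. Divide-and-conquer causal structure learning in the possible presence of latent variables. arXiv:2605.10651, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *NIPS*, 1999.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021.

J.-P. Pellet and A. Elisseeff. Finding latent causes in causal networks: an efficient approach based on Markov blankets. In *NIPS*, 2008a.

J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *JMLR*, 9, 2008b.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

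T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. *Bernoulli*, 20, 2014.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*, second edition. MIT Press, 2001.

X. Xie and Z. Geng. A recursive method for structural learning of directed acyclic graphs. *JMLR*, 9, 2008.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

## Supplemental Material: Proofs

### A Blankets

**Proof of Property 2.2.** (a) A superset of the blanket separates $X$ from all other nodes in $\mathcal H(\mathbf U)$. The converse follows from composition and weak union.

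(b) Applying (a) in $\mathbf U$ and then in $\mathbf N+X$ shows that $\mathbf M'=\mathbf{Mb}_{\mathbf N+X}(X)$ is contained in $\mathbf{Mb}_{\mathbf U}(X)$. By (a) and composition, we also have $(X\perp\mathbf N\setminus\mathbf M'\mid\mathbf M')$ and $(X\perp\mathbf U\setminus(\mathbf N+X)\mid\mathbf N)$. Contraction and (a) give the reverse inclusion.

(c) Put $\mathbf M=\mathbf{Mb}_{\mathbf U}(X)$ and $\mathbf R=\mathbf U\setminus(\mathbf M+X)$, so that $(X\perp\mathbf R\mid\mathbf M)$. Then $(X\perp Z\mid\mathbf M)$ implies $(X\perp Z\mid\mathbf M\cup\mathbf R)$ by composition and weak union. The converse holds by contraction and decomposition. ∎

### B The Lower Bounds

**Proof of Theorem 3.1.** Partition the nodes into a sequence of layers of size $k$ or $k+1$. Join all pairs in equal or consecutive layers, and orient the edges along a linear order that respects the layers. The parents of each node are pairwise adjacent. So the moral graph is the skeleton, and blankets have size at most $3k+2\le b$.

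In such a DAG, $(Y\perp Z\mid\mathbf S)$ holds exactly when $\mathbf S$ contains a whole layer strictly between $Y$ and $Z$. Such a layer separates the moral graph, and in its absence some directed path between the two nodes avoids $\mathbf S$.

Let $X$ be the target and $\varepsilon>0$ a small constant. We answer any sequence of tests of total weight at most $\varepsilon n^{2-1/k}$ consistently with two such DAGs in which $X$ has different blankets. These DAGs are not Markov equivalent, so both claims follow.

*State.* The adversary keeps a *pool*, initially $\mathbf V$, which precedes all layers. Each new layer is taken from the pool and placed immediately before the existing layers. A test is *small* if its size is less than $s=n^{1-1/k}$, and *large* otherwise. A set of $k$ pool nodes other than $X$ is *fresh* if it is not contained in the conditioning set of any small test asked so far. The family of fresh sets only shrinks. Every layer will contain a set that was fresh when the layer was created.

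There are at most $\varepsilon n$ large tests, and each will consume at most $2k+1$ nodes. So the pool keeps at least $3n/4$ nodes. The small tests cover at most

$$\sum|\mathbf S|^k\le s^{k-1}\cdot\varepsilon n^{2-1/k}=\varepsilon n^k$$

sets of size $k$. For small $\varepsilon$ and large $n$, every set of at least $n/(4k)$ pool nodes therefore contains a fresh set.

*Answers.* Consider a test of $Y$ and $Z$ given $\mathbf S$.

1. Suppose that the test is large, an endpoint $Z$ is in the pool, and $\mathbf S$ contains a fresh set $\mathbf Q$. If $Y$ is also in the pool, name the endpoints so that $Y\ne X$, and first create a layer $\mathbf Q'+Y$, with $\mathbf Q'$ fresh and disjoint from $\mathbf Q+Y+Z$. Then create the layer $\mathbf Q$ and answer "independent". This is correct, since $\mathbf Q$ lies strictly between $Z$ and $Y$.
2. Otherwise, answer "independent" exactly when $\mathbf S$ contains an existing layer strictly between the endpoints. If neither endpoint is in the pool, no later layer lies between them. In the remaining cases, $\mathbf S$ contains no set that is fresh after this test, and hence no later layer. So the answer stays correct.

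*Completion.* Remove disjoint fresh sets from the pool until fewer than $n/(4k)$ nodes remain. This yields at least $n/(2k)$ sets. Add each remaining node, including $X$, to a different one of them. Every order of these final layers agrees with all answers, and two suitable orders give $X$ different blankets. ∎

**The expander construction.** There are constants $d$ and $\alpha>0$ with the following property. For every large $h$, some graph $\mathcal E$ on nodes $A_1,\dots,A_h$ has maximum degree at most $d$, and each set $\mathbf T$ of at most $h/2$ nodes has at least $\alpha|\mathbf T|$ outside neighbors (see Hoory et al., 2006).

Let $\Gamma(\mathbf S)$ be a largest component of $\mathcal E-\mathbf S$, or the empty set if no node remains. With $\kappa=2+4/\alpha$, we have

$$h-|\Gamma(\mathbf S)|\le\kappa|\mathbf S|.\tag{3}$$

Indeed, if $|\Gamma(\mathbf S)|>h/2$, the other components have at most $|\mathbf S|/\alpha$ nodes in total. Otherwise, either $|\mathbf S|\ge h/2$, or some union of components has between $h/4$ and $h/2$ nodes, which forces $|\mathbf S|\ge\alpha h/4$.

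Let $n=3h$; up to two isolated nodes handle other values of $n$. For a permutation $\sigma$ of $\{1,\dots,h\}$, the DAG $\mathcal G_\sigma$ consists of

- the edges of $\mathcal E$, oriented toward the larger index;
- the path $A_1\to\dots\to A_h\to C_1\to\dots\to C_h$;
- the edges $C_j\to Z_j\leftarrow A_{\sigma(j)}$ for $j=1,\dots,h$.

Degrees are bounded, so blankets have size at most an absolute constant $b_0$. Distinct permutations give distinct skeletons.

**Proof of Theorem 3.2.** Marginal tests do not depend on $\sigma$, because $A_1$ is an ancestor of all $3h$ nodes. Consider a test with $\mathbf S\ne\emptyset$, and let $J$ be the set of indices $j$ such that $Z_j$ occurs in it. If $J$ is empty, the answer does not depend on $\sigma$, by (1).

Otherwise, the ancestral set in (1) is the same for every $\sigma$. Its moral graph consists of a fixed graph containing $\mathcal E$, together with the edges from $A_{\sigma(j)}$ to $Z_j$ and $C_j$ for $j\in J$. If $A_{\sigma(j)}\in\Gamma(\mathbf S)$, its position within $\Gamma(\mathbf S)$ does not affect connectivity after $\mathbf S$ is removed. The answer is thus determined by the *probes* "is $\sigma(j)=i$?" for $j\in J$ and $A_i\notin\Gamma(\mathbf S)$. By (3), there are at most $(|\mathbf S|+2)\kappa|\mathbf S|\le3\kappa|\mathbf S|^2$ of these.

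Take a deterministic algorithm of weight at most $\varepsilon h^{3/2}$. At most $\varepsilon h$ of its tests have size above $\sqrt h$. Simulate the others by probes, never repeating a probe. This takes at most $3\kappa\varepsilon h^2$ probes, of which at most $h$ are positive.

A run is determined by the answers to the tests of size above $\sqrt h$ and the positions of the positive probes. Since $\sum_{i\le h}\binom Ti\le(eT/h)^h$ for $T\ge h$, the number of possible outputs for large $h$ is at most

$$2^{\varepsilon h}(3e\kappa\varepsilon h)^h\le(2^{\varepsilon}\cdot3e^2\kappa\varepsilon)^h\,h!.$$

For small $\varepsilon$, this is $o(h!)$.

Now suppose that a randomized algorithm has expected weight at most $\varepsilon h^{3/2}/3$ on every input. Stop it before its weight exceeds $\varepsilon h^{3/2}$. By Markov's inequality, it still succeeds with probability at least $1/3$. Some choice of its random bits then succeeds on $h!/3$ permutations, a contradiction. ∎

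**Proof of Property 3.3.** Use any $\mathcal G_\sigma$ and a uniformly random target $X$. Let $\mathbf T_j$ consist of the first $j-1$ nodes in the scan order. With constant probability, the first node is some $C_i$ or $Z_i$. It is added to the current set, and from then on every node of $\mathcal E$ is an ancestor of that set.

When the scan first reaches the $j$-th node, the current set is contained in $\mathbf T_j$. By (1), this node is added if both it and $X$ lie in $\Gamma(\mathbf T_j)$. Given the first $j-1$ nodes, the two form a uniformly random pair of the remaining nodes. By (3), both lie in $\Gamma(\mathbf T_j)$ with constant probability whenever $2\le j\le h/(2\kappa)$.

After these steps, the current set has expected size $\Omega(n)$. Each of the $\Omega(n)$ later nodes is tested given a superset of it. Summing over the $n$ targets gives $\Omega(n^3)$. ∎

### C Learning One Blanket

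**Proof of Theorem 4.1.** *Correctness.* Let $i\Rightarrow j$ and $\mathbf T=\mathbf S_{j-1}-Y_i$, so that $(X\perp Y_i\mid\mathbf T+Y_j)$. If $j$ were not live, we would also have $(X\perp Y_j\mid\mathbf T+Y_i)$. Intersection would then give $(X\perp Y_i\mid\mathbf T)$, contradicting $\mathrm{dep}(i,j-1)$.

So $i$ stays live and increases, and each jump is well defined. When the loop ends, $\mathrm{dep}(i,r)$ says that $Y_i\in\mathbf{Mb}_{\mathbf U}(X)\setminus\mathbf B$. By Property 2.2(a), the algorithm returns the blanket after at most $b$ executions of lines 3–6.

*Counting tests.* Fix one such execution; we may assume that $m$ is large. Let $L_u$ be the number of live indices greater than $u$, and let $L$ be its value at the index chosen in line 4. Given the order, $L$ is dominated by a geometric variable, so $\mathbb EL\le\sqrt m$.

There are at most $L$ jumps, each with $O(\log m)$ tests. Line 4 makes $O(\sqrt m)$ tests in expectation, and the tests in line 2 have size at most $b$. This proves the bound on the number of large tests. It also shows that line 2, line 4 and the loop conditions have expected cost $O(m^{3/2})$.

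A jump landing at $j$ only tests positions below $2j$, so it costs $O(j\log m)$. It remains to bound the sum of these costs.

*Clusters.* For $1\le s<r$, let $\mathbf C_s$ be the component of $X$ in $\mathcal H(\mathbf{An}(\mathbf S_s+X))-\mathbf S_s$. Put $N_s=|\mathbf C_s|-1$, and let $\rho_s$ be the largest distance from $X$ within this component. Given $Y_1,\dots,Y_s$, we claim that

$$\Pr[s+1\text{ is live}]\ge\frac{N_s}{r-s},\qquad\Pr[i\Rightarrow s+1]\le\frac{\rho_s}{r-s}\quad\text{for each }i\le s.\tag{4}$$

For the first bound, every node of $\mathbf C_s-X$ depends on $X$ given $\mathbf S_s$, by (1). For the second, suppose that $\mathrm{dep}(i,s)$ holds. By (1), some path from $X$ to $Y_i$ in $\mathcal H(\mathbf{An}(\mathbf S_s+X))$ has at most $\rho_s$ inner nodes, all outside $\mathbf S_s$. By (2), this path also witnesses $\mathrm{dep}(i,s+1)$, unless $Y_{s+1}$ is one of its inner nodes.

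*Claim 1.* For each $1\le s<r$, with probability at least $1-m^{-3}$,

$$\rho_s\le\frac{4b\ln(r/s)}{\ln m}\,N_s+x,\qquad\text{where }x=\lceil4m^{1/4}\ln m\rceil.$$

Put $p=s/r$. First replace $\mathbf S_s$ by a set $\mathbf S$ that contains $\mathbf S_0$, and contains each of the $r$ remaining nodes independently with probability $p$. Condition on $\mathbf{An}(\mathbf S+X)=\mathbf A$. This event says exactly that $\mathbf S\subseteq\mathbf A$ and that $\mathbf S+X$ contains each node of $\mathbf A$ without a child in $\mathbf A$. The nodes of $\mathbf A-X$ therefore still belong to $\mathbf S$ independently, each with probability $p$ or $1$. The graph $\mathcal H(\mathbf A)$ is now fixed, and has maximum degree at most $b$ by (2).

Expose the component of $X$ in breadth-first layers. Call a nonempty layer *thin* if it has at most $K=\ln m/(4b\ln(1/p))$ nodes. Given the history, a thin layer is the last layer with probability at least $p^{bK}=m^{-1/4}$. So more than $x$ thin layers occur with probability at most $(1-m^{-1/4})^x\le m^{-4}$. Apart from $\{X\}$, at most $N_s/K$ layers are not thin.

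Finally, condition on exactly $s$ of the $r$ nodes being chosen, which recovers the distribution of $\mathbf S_s$. Since $s$ is a mode of the binomial distribution, this event has probability at least $1/(r+1)\ge1/m$. Claim 1 follows.

*Claim 2.* For each $u\ge1$, with probability at least $1-m^{-3}$,

$$\sum_{s=u}^{r-1}\frac{N_s}{r-s}\le2L_u+6\ln m.$$

An indicator $\xi$ with mean at least $q$ satisfies $\mathbb Ee^{-\xi}\le e^{-q/2}$. By (4) and successive conditioning, $\exp\big(\frac12\sum_{s=u}^{r-1}\frac{N_s}{r-s}-L_u\big)$ has mean at most $1$. Now apply Markov's inequality.

*Claim 3.* For each $1\le u\le w\le r$, with probability at least $1-m^{-4}$, every chain $u=j_0\Rightarrow\dots\Rightarrow j_J\le w$ satisfies

$$J\le e\sum_{s=u}^{w-1}\frac{\rho_s}{r-s}+4\ln m.$$

Let $\Phi_s$ be the sum of $e^J$ over all chains that start at $u$ and end at or before $s$. It is determined by $Y_1,\dots,Y_s$, and $\Phi_u=1$. By (4),

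$$\mathbb E[\Phi_{s+1}\mid Y_1,\dots,Y_s]\le\Big(1+\frac{e\rho_s}{r-s}\Big)\Phi_s.$$

So $\Phi_w\exp\big(-e\sum_{s=u}^{w-1}\frac{\rho_s}{r-s}\big)$ has mean at most $1$, and Markov's inequality applies again.

*Summing up.* All instances of the three claims hold together with probability at least $1-3m^{-2}$. The jumps never cost more than $O(m^2\log m)$, so the exceptional event is negligible.

Outside that event, consider the jumps landing in $I_a=(r/2^a,r/2^{a-1}]$, where $1\le a=O(\log m)$. Let $u$ and $w$ be their first and last landing points. Then $L_u\le L$, and $\ln(r/s)\le a$ for $s\ge u$. By the three claims, the number of these jumps is at most

$$1+e\Big(\frac{4ba}{\ln m}(2L+6\ln m)+x(1+\ln m)\Big)+4\ln m=O\Big(\frac{aL}{\log m}+m^{1/4}\log^2m\Big).$$

Each of them costs $O(2^{-a}m\log m)$. Summing over $a$ gives $O(mL+m^{5/4}\log^3m)$, whose expectation is $O(m^{3/2})$. ∎

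### D Removing and Reinserting Cells

We first record a standard *sink property* (compare Richardson, 2003). Let $\mathbf E$ be ancestral, and let $X\in\mathbf E$ have no child in $\mathbf E$. Then $\mathbf{Mb}_{\mathbf E}(X)$ is a clique of $\mathcal H(\mathbf U)$ contained in $\mathbf{Mb}_{\mathbf U}(X)$.

Indeed, every edge at $X$ within $\mathbf E$ has an arrowhead at $X$. So each member of $\mathbf{Mb}_{\mathbf E}(X)$ lies in the bidirected component of $X$ within $\mathbf E$, or is a parent of a node of that component. Any two such nodes are joined by a collider path, and (2) gives the claim.

**Proof of Lemma 4.3.** (a) Apply the sink property to $\mathbf E=(\mathbf U\setminus\mathbf{De}(X))+X$, and put $\mathbf M=\mathbf{Mb}_{\mathbf E}(X)$. Given $\mathbf M$, the node $X$ is independent of the rest of $\mathbf E$. It depends on each proper descendant, through a directed path that avoids $\mathbf M$. Hence $\mathbf D(X,\mathbf M)=\mathbf{De}(X)$.

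(b) Composition gives $(X\perp\mathbf A\setminus\mathbf M\mid\mathbf M)$. Let $\mathbf E=\mathbf{An}(\mathbf A+X)$, and let $\mathbf C$ be the component of $X$ in $\mathcal H(\mathbf E)-\mathbf M$. By (1), $\mathbf C$ is disjoint from $\mathbf A$. Each node of $\mathbf E\setminus(\mathbf C\cup\mathbf M)$ is independent of $X$ given $\mathbf M$, and so lies in $\mathbf A$.

Thus $\mathbf E\setminus\mathbf A=\mathbf C$, and $\mathbf M$ separates $\mathbf C$ from $\mathbf A\setminus\mathbf M$ in $\mathcal H(\mathbf E)$. This proves the second assertion.

By (1) and (2), two nodes adjacent in $\mathcal H(\mathbf A)$ are joined in $\mathcal H(\mathbf E)$ by a path whose inner nodes lie in $\mathbf C$. Either this path is a single edge, or both of its ends lie in the clique $\mathbf M$. In both cases the ends are adjacent in $\mathcal H(\mathbf U)$. ∎

**Proof of Lemma 4.4.** Line 1 needs no new test, so assume that it does not return. Put $\beta=1/(2b+2)$.

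*A balanced node exists.* Let $X$ have no parent. A path from $X$ without colliders is directed away from $X$ after its first edge. So $\mathbf D(X,\emptyset)$, which has more than $m/2$ nodes, is covered by the descendant sets of $X$ and its at most $b$ neighbors.

Some node therefore has more than $\beta m$ descendants. Let $Z^*$ be such a node with as few descendants as possible. Each of its at most $b$ children has at most $\beta m$ descendants. Since $m\ge2b+2$,

$$\beta m<|\mathbf{De}(Z^*)|\le1+b\beta m\le m/2.$$

*Gain of a round.* The *gain* of a round is the size of the largest admissible cell that it sees, or $0$ if it sees none. We show that the expected gain is $\Omega(\sqrt m)$.

Let $\mu$ be the average of $|\hat{\mathbf D}(Z)|$ over $Z\in\mathbf U$. Line 2 alone has expected gain at least $2^{-b}\mu$, so we may assume that $\mu<\beta\sqrt m/(2b)$.

Put $c(X)=|\{Z:X\in\hat{\mathbf D}(Z)\}|$. By double counting, its average is also $\mu$. By Markov's inequality, $b\,c(X)\ge\sqrt m$ has probability at most $\beta/2$. So with probability at least $\beta/2$, both $X\in\mathbf{De}(Z^*)$ and $1+b\,c(X)\le\ell$ hold.

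Without its limit, the search in line 3 would inspect at most $1+b\,c(X)$ nodes, so in this event the limit removes nothing. By Lemma 4.3(a), every $Z$ on a directed path from $Z^*$ to $X$ satisfies $X\in\mathbf{De}(Z)\subseteq\hat{\mathbf D}(Z)$. Consecutive nodes of the path lie in each other's blankets. The search, if it is run, therefore inspects $Z^*$ and gains more than $\beta m$. The expected gain is at least $\beta^2m/(2\ell)=\Omega(\sqrt m)$.

*Repetition.* A round makes at most two inspections in expectation. The rounds are independent and identically distributed, and each succeeds with some probability $q>0$. Hence $\mathbb Eg=\Omega(\sqrt m)/q$. By Wald's identity, the expected cost is $O(m^{3/2})/q$, and the expected number of tests of size greater than $b$ is $O(\sqrt m\log m)/q$. ∎

**Proof of Lemma 4.5.** By Property 2.2(a) and composition, a node $Z\in\mathbf U\setminus\mathbf A$ lies in $\mathbf W$ exactly when $(Z\perp\mathbf A\setminus\mathbf M\mid\mathbf M)$. Hence

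$$(\mathbf W\perp\mathbf A\setminus\mathbf M\mid\mathbf M).\tag{5}$$

The set $\mathbf W$ contains $X$ in case (i), and it contains the node defining $\mathbf M$ in case (ii).

*Ancestrality.* Let $Z'\to Z$, with both nodes outside $\mathbf A$, and let $Y\in\mathbf P(Z')$. By (1), some path from $Y$ to $Z'$ in $\mathcal H(\mathbf{An}(\mathbf A+Z'))$ avoids $\mathbf A-Y$. By (2), it extends to $Z$ in $\mathcal H(\mathbf{An}(\mathbf A+Z))$. Thus $\mathbf P(Z')\subseteq\mathbf P(Z)$, and all parents of $\mathbf W$ lie in $\mathbf A\cup\mathbf W$. So do all parents of $\mathbf A$, by Lemma 4.3(b) in case (i) and by assumption in case (ii). Therefore $\mathbf A\cup\mathbf W$ is ancestral, and it is sparse by (2).

*The set $\mathbf M$ is a clique of size at most $b$.* In case (i), this is part of the definition of a cell. In case (ii), let $Z$ be the first node of $\mathbf W$ in a topological order. Then $\mathbf A+Z$ is ancestral, and $Z$ has no child in it. Minimality gives $\mathbf P(Z)=\mathbf M$, so the sink property applies.

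*Sparsity.* By (5) and (1), $\mathcal H(\mathbf A\cup\mathbf W)$ has no edge between $\mathbf W$ and $\mathbf A\setminus\mathbf M$. Two nodes adjacent in $\mathcal H(\mathbf W\cup\mathbf M)$ are joined in $\mathcal H(\mathbf A\cup\mathbf W)$ by a path whose inner nodes lie in $\mathbf A\setminus\mathbf M$. Either this path is a single edge, or both ends lie in $\mathbf M$. So $\mathcal H(\mathbf W\cup\mathbf M)\subseteq\mathcal H(\mathbf U)$.

*Merging.* By Property 2.2(b), the blanket in $\mathbf A\cup\mathbf W$ of a node of $\mathbf A\setminus\mathbf M$ is its blanket in $\mathbf A$. Likewise, the blanket of a node of $\mathbf W$ is its blanket in $\mathbf W\cup\mathbf M$. This determines all edges except those inside $\mathbf M$.

For $Y\in\mathbf M$, let $\mathbf N$ consist of $\mathbf M-Y$ and the neighbors of $Y$ outside $\mathbf M$, so that $|\mathbf N|\le2b$. By Property 2.2(b), a node $Y'\in\mathbf M-Y$ is adjacent to $Y$ exactly when $(Y\not\perp Y'\mid\mathbf N-Y')$. ∎

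### E Total Cost

**Proof of Theorem 5.1.** By Lemmas 4.3 and 4.5, all recursive calls are on sparse sets, and PEEL returns $\mathcal H(\mathbf U)$. Case (i) of Lemma 4.5 covers the first execution of line 4, and case (ii) covers the later ones.

Consider a call with $m>6b^2$ whose cell has size $g\le m/2$. Let $w_1,w_2,\dots$ be the sizes of the successive sets $\mathbf W$. They are positive and sum to $g$. The recursive calls have sizes $m-g$ and at most $w_j+b\le2m/3$.

Line 3 makes at most $mg$ tests of its own. Line 6 makes at most $\sum_j(w_j+b)g\le(b+1)g^2$, since nodes with unchanged blankets keep their earlier answers. Merging takes at most $b^2g$ tests. All these tests have size at most $2b$. With Lemma 4.4, the expected cost outside the recursive calls is at most $Cm\,\mathbb Eg$ for a constant $C$. On the other hand,

$$(m-g)^2+\sum_j(w_j+b)^2\le m^2-2mg+2g^2+3b^2g\le m^2-\tfrac12mg.$$

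By induction, the expected cost is at most $C'm^2$, for any $C'\ge2C$ that also covers the base case.

To count the tests of size greater than $6b^2$, use the potential $\psi(m)=\max(m-b,0)\ln^2m$. Base cases make no such test, and any other call makes $O(\log m\cdot\mathbb Eg)$ of its own in expectation. Moreover,

$$\psi(m-g)+\sum_j\psi(w_j+b)\le(m-g-b)\ln^2m+g\ln^2(2m/3)\le\psi(m)-g\ln(3/2)\ln m.$$

Induction gives $O(n\log^2n)$ such tests in expectation.

It remains to pass from $\mathcal H(\mathbf V)$ to the PAG. A pair $X,Y$ that is nonadjacent in $\mathcal H(\mathbf V)$ is separated by $\mathbf{Mb}_{\mathbf V}(X)$. For each of the $O(n)$ adjacent pairs, we test all subsets of $\mathbf{Mb}_{\mathbf V}(X)-Y$, at total cost $O(n)$.

This finds a separating set whenever one exists. Indeed, by (1) and (2), a separable pair is nonadjacent in $\mathcal H(\mathbf E)$ for $\mathbf E=\mathbf{An}(\{X,Y\})$. It is then separated by $\mathbf{Mb}_{\mathbf E}(X)\subseteq\mathbf{Mb}_{\mathbf V}(X)-Y$.

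We now have the skeleton and one separating set for each nonadjacent pair. From these, the complete orientation rules of Zhang (2008) produce the maximally oriented PAG in polynomial time, with no further test.

The initial marginal tests add $\binom n2$ to the cost. They also ensure that $t\ge\binom n2$, so $\mathbb E[wt/t]=O(1)$. The computation is polynomial per test, so the expected running time is polynomial. ∎

**Proof of Theorem 5.2.** Maintain the family $\mathcal F$ of all MAGs on $\mathbf V$ that satisfy our assumptions and agree with the answers so far. These graphs have maximum degree at most $b$, so initially $|\mathcal F|=2^{O(n\log n)}$. For any $\mathbf U\ni X$, sparse or not, replace lines 3–6 of Algorithm 1 by the following loop.

Consider pairs $(Z,\mathbf S)$ with $Z\in\mathbf U-X$ and $\mathbf B\subseteq\mathbf S\subseteq\mathbf U-X-Z$. Call a pair *likely* if $(X\not\perp Z\mid\mathbf S)$ holds in more than two thirds of $\mathcal F$. The pair $(Y_0,\mathbf B)$ is always likely. In each iteration, choose a likely pair with $\mathbf S$ as large as possible.

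- If $\mathbf S=\mathbf U-X-Z$, test the pair. If it is dependent, add $Z$ to $\mathbf B$ and go to line 2.
- Otherwise, take $Z'\in\mathbf U\setminus(\mathbf S+X+Z)$. By intersection, each graph with $(X\not\perp Z\mid\mathbf S)$ satisfies $(X\not\perp Z\mid\mathbf S+Z')$ or $(X\not\perp Z'\mid\mathbf S+Z)$. One of these holds in more than one third of $\mathcal F$, and by maximality in at most two thirds. Test it.

Each of these tests either adds a blanket member or eliminates at least one third of $\mathcal F$. Over all calls together, only $O(n\log n)$ tests fail to add a member. Taking $\mathbf U=\mathbf V$ for every target gives $\mathcal H(\mathbf V)$, and hence the PAG, at cost $O(n^2\log n)$.

For a single blanket and large $n$, split $\mathbf V-X$ into $q=\lceil n^{1/(b+1)}\rceil$ nearly equal parts. Run the procedure on every set $\mathbf U$ consisting of $X$ and $b$ parts, and abandon a run once $|\mathbf B|>b$. All runs share $\mathcal F$, so together they cost $O\big((q^b+n\log n)\,n/q\big)$.

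One of these sets contains $\mathbf{Mb}_{\mathbf V}(X)$, and its run returns that blanket by Property 2.2(b). Check every returned set against $\mathbf V$ using Property 2.2(a), at total cost $O(q^bn)$. The smallest set that passes is $\mathbf{Mb}_{\mathbf V}(X)$. The total cost is $O(n^{2-1/(b+1)}\log n)$. ∎
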